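# One Neighbor per Facet Suffices to Explore Strictly Convex Parametric Quadratic Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*— The critical regions of a strictly convex parametric quadratic program need not meet facet-to-facet. Algorithms that find only one neighboring region for each facet have therefore been thought to lack a guarantee of completeness. It is shown that, in exact arithmetic, they always find every full-dimensional critical region, however the neighbors are selected and without any non-degeneracy assumption. The same holds for convex problems in which the parameter enters only the right-hand side or only the linear cost. An example shows that a region can be missed in a convex problem with the parameter in both, and one extra step per ridge is shown to restore completeness. For rational data, the regions can be listed with polynomial delay if the primal-dual solution sets inside them have bounded dimension. Without such a bound, no output-polynomial algorithm exists unless P = NP.**

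***Index Terms*— Parametric programming. Quadratic programming. Degeneracy. Explicit model predictive control.**

## I. Introduction

Explicit model predictive control laws are computed by solving a parametric quadratic program (pQP), that is, by dividing a set of parameters into critical regions on which the optimal active set is constant [2]. The algorithms in [3], [4], [5], [6] move from a known region across each of its facets and identify one region on the other side. Conjectures on this strategy were collected in [7]. It is plainly complete if adjacent regions always intersect in a facet of both, which is called the facet-to-facet property.

Spjøtvold, Kerrigan, Jones, Tøndel and Johansen [1] gave a strictly convex pQP that violates this property, and concluded that the above algorithms cannot guarantee a full exploration. Their main theorem [1, Theorem 2] establishes completeness for a modified algorithm, which finds *all* regions adjacent along a doubtful facet by solving an auxiliary pQP on a thin slab.

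Later methods also avoid relying on a single neighbor. Patrinos and Sarimveis [8] compute all adjacent regions from graphical derivatives of the solution map. Jones and Morari [9] and Columbano, Fukuda and Jones [10] perturb the problem lexicographically. The method in [10] covers all complementarity problems with sufficient matrices and is output-sensitive, but in terms of the perturbed solution, which may have more regions than the original one. The methods in [11], [12], [13] search a graph of active sets, and the completeness proof in [13] passes through lower-dimensional regions. The failure of the facet-to-facet property is named in [13] as a major challenge for geometric methods.

We show that for strictly convex pQPs none of these modifications is needed for completeness. In exact arithmetic, *any one neighbor per facet suffices* (Theorem 1). Thus the conclusion of [1, Theorem 2] holds with the auxiliary pQPs removed. The reason is that the regions lying side by side along a facet are always linked to one another by chains of regions that do meet facet-to-facet. To our knowledge this has not been observed before.

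The theorem also covers convex pQPs that satisfy a range condition, and Section IV shows that this condition cannot be dropped. For arbitrary convex pQPs, one further step per ridge suffices (Theorem 2). Section V gives a running time that is linear in the number of regions of the unperturbed problem, and polynomial in the input size when the solution sets inside the regions have bounded dimension (Theorem 3).

## II. Preliminaries

We write $\operatorname{aff}$, $\operatorname{cl}$, $\operatorname{int}$ and $\operatorname{relint}$ for the affine hull, closure, interior and relative interior. A *ridge* of a polyhedron is a facet of one of its facets. A linear map sends the relative interior of a convex set onto the relative interior of its image [16, Theorem 6.6].

Consider the convex pQP

$$\min_{x\in\mathbb{R}^n}\left\{\tfrac12x^THx+(c+F\theta)^Tx \;\middle|\; Ax\le b+S\theta\right\},\tag{1}$$

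where $\theta\in\mathbb{R}^s$, $A\in\mathbb{R}^{q\times n}$, and $H$ is symmetric positive semidefinite. The following is assumed throughout.

*Assumption 1:* The set $\Theta\subseteq\mathbb{R}^s$ of admissible parameters is a full-dimensional polyhedron, and (1) has a minimizer for every $\theta\in\Theta$.

Let $\Omega:=\operatorname{int}(\Theta)$. The main result uses the condition

$$\operatorname{range}(F)\subseteq\operatorname{range}(H)\quad\text{or}\quad\operatorname{range}(S)\subseteq\operatorname{range}(A).\tag{2}$$

It holds if $H$ is positive definite, if $F=0$, or if $S=0$. In particular, it holds for every problem of the class studied in [1].

*Definition 1 (Critical region):* The optimal active set $\mathcal{A}^*(\theta)$ consists of the constraints that are active at every minimizer of (1). The critical region of $\mathcal{A}$ is $\Theta_{\mathcal A}:=\{\theta\in\Theta\mid\mathcal{A}^*(\theta)=\mathcal{A}\}$. A *region* is the closure of a critical region with non-empty interior.

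*Definition 2 (Adjacency):* Regions $R$ and $R'$ are *adjacent* if $\dim(R\cap R')=s-1$. They *meet facet-to-facet* if $R\cap R'$ is a facet of both. A face of a region is *inner* if it meets $\Omega$.

A *KKT point* is a tuple $p=(\theta,x,\lambda,w)$, with any $\theta\in\mathbb{R}^s$, such that

$$Hx+c+F\theta+A^T\lambda=0,\qquad w=b+S\theta-Ax,\tag{3a}$$
$$\lambda\ge0,\qquad w\ge0,\qquad\lambda^Tw=0.\tag{3b}$$

Let $Z(\theta)$ be the set of KKT points with parameter $\theta$. For $p,p'\in Z(\theta)$, equation (3a) gives $\lambda^Tw'+\lambda'^Tw=-(x-x')^TH(x-x')$. Both sides must vanish, so

$$H(x-x')=0,\qquad A^T(\lambda-\lambda')=0,\qquad\lambda^Tw'=\lambda'^Tw=0.\tag{4}$$

Hence $Z(\theta)$ is convex, and any minimizer at $\theta$ can be combined with any multiplier at $\theta$.

A *pattern* is a pair $J=(B,N)$ of disjoint subsets of $\{1,\dots,q\}$. Inclusions and unions of patterns are taken componentwise. The *support* of a KKT point is the pattern $(\{i\mid\lambda_i>0\},\{i\mid w_i>0\})$. The KKT points with support contained in $J$ form a polyhedron $P_J$, whose projection onto the parameter space is denoted by $\Gamma_J$. If some KKT point has support exactly $J$, then such points form $\operatorname{relint}(P_J)$.

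By convexity, a non-empty $Z(\theta)$ has a largest support $\sigma(\theta)$. The non-empty sets $C_J:=\{\theta\mid\sigma(\theta)=J\}$ are called *cells*. They are the invariancy sets of optimal partition analysis [14], [15]. The next lemma is essentially known from that theory, and a proof is included for completeness.

*Lemma 1 (Solution properties):*

1. Every cell satisfies $C_J=\operatorname{relint}(\Gamma_J)$.
2. The relative interior of each face of such a $\Gamma_J$ lies in a single cell.
3. The regions are the sets $\Gamma_J\cap\Theta$, where $C_J$ is an $s$-dimensional cell that meets $\Omega$.

*Proof:* Suppose that $p\in Z(\theta)$ and $p'\in Z(\theta')$ have the same support, and let $\bar p\in Z(\theta)$ have support $\sigma(\theta)$. For small $t>0$, the point $p'+t(\bar p-p)$ belongs to $Z(\theta')$ and has support $\sigma(\theta)$. By symmetry, $\sigma(\theta)=\sigma(\theta')$.

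The set $\operatorname{relint}(\Gamma_J)$ consists of the parameters that have a KKT point of support $J$, so the first claim follows. The preimage in $P_J$ of a face $G$ of $\Gamma_J$ is a face of $P_J$. It therefore equals $P_I$, where $I$ is its largest support. Every parameter in $\operatorname{relint}(G)$ has a KKT point of support $I$, which gives the second claim.

On the cell of $J=(B,N)$, the optimal active set is the complement of $N$. There are finitely many cells, so $\Theta_{\mathcal A}$ has non-empty interior exactly when it contains $C_J\cap\Theta$ for an $s$-dimensional cell that meets $\Omega$. In that case, any $\theta'\in\Theta_{\mathcal A}$ has $\sigma(\theta')=J'=(B',N)$, so $J\cup J'$ is a pattern. Take KKT points $p$ and $p'$ with supports $J$ and $J'$. For small $t>0$, the KKT point $(1-t)p+tp'$ has support $J\cup J'$ and its parameter lies in the open set $C_J$. Hence $J'\subseteq J$ and $\theta'\in\Gamma_J$. It follows that $C_J\cap\Theta\subseteq\Theta_{\mathcal A}\subseteq\Gamma_J\cap\Theta$, and we take closures. ■

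The regions are thus polyhedra that cover $\Theta$ and have disjoint interiors. The pattern of a region $R$ is denoted by $J(R)$. Each inner face of $R$ has the form $G\cap\Theta$, with $G$ a face of $\Gamma_{J(R)}$, and its relative interior is $\operatorname{relint}(G)\cap\Omega$.

*Definition 3 (Wall):* A wall is an $(s-1)$-dimensional cell that meets $\Omega$.

Three observations will be used repeatedly.

- The relative interior of an inner facet $f$ of $R$ lies in one cell. This cell cannot be open, since it would then meet $\operatorname{int}(R)$ and equal $C_{J(R)}$. It is therefore a wall, denoted by $W(f)$.
- Adjacent regions are separated by a hyperplane, which cuts out facets $f_1$ and $f_2$ of them. The relative interiors of these facets meet, at points interior to the union of the two regions. So both facets are inner, and $W(f_1)=W(f_2)$.
- Let $W$ be a wall. A region $R$ that contains a point $\theta\in W\cap\Omega$ lies on one side of $\operatorname{aff}(W)$. Otherwise $\operatorname{int}(R)$ would contain a point of $\operatorname{aff}(W)$, and the open segment from that point to $\theta$ would lie in $\operatorname{int}(R)$ and meet $W$.

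The regions that meet $W\cap\Omega$ thus split into two families, $\mathcal{S}^+(W)$ and $\mathcal{S}^-(W)$, one for each side. We also need a standard fact.

*Lemma 2 (Connectedness):* Let $D$ be a relatively open convex set of dimension $k$. Suppose that finitely many $k$-dimensional polyhedra in $\operatorname{aff}(D)$ have disjoint relative interiors, cover $D$, and each meet $D$. Then any two are joined by a chain in which consecutive members have a $(k-1)$-dimensional intersection that meets $D$.

*Proof:* Remove from $D$ all pairwise intersections of dimension at most $k-2$. The remainder is connected and meets every polyhedron. If there were more than one class under the chain relation, the classes would divide the remainder into disjoint, non-empty, relatively closed sets. ■

## III. Exploring the parameter space with one neighbor per facet

Algorithm 1 is the framework of [1] with a minimal requirement on the step across a facet. Any region adjacent to $U$ along $f$ is an admissible choice in step 5. The algorithms of [3], [4], [5], [6], in the form described in [1, Section III], are therefore instances of it.

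---

**Algorithm 1** Exploration with one neighbor per facet.

**Input:** Data of problem (1).
**Output:** A set $\mathcal{R}$ of regions.

1. Find one region $R$, and let $\mathcal{R}\leftarrow\{R\}$ and $\mathcal{U}\leftarrow\{R\}$.
2. **while** $\mathcal{U}\ne\emptyset$ **do**
3. &emsp;Remove an element $U$ from $\mathcal{U}$.
4. &emsp;**for** each inner facet $f$ of $U$ **do**
5. &emsp;&emsp;Find any one region $R'\ne U$ that meets $\operatorname{relint}(f)$.
6. &emsp;&emsp;If $R'\notin\mathcal{R}$, add $R'$ to $\mathcal{R}$ and to $\mathcal{U}$.

---

### A. KKT points on the boundary of a cell

For a KKT point $p$, define $h(p):=F^Tx+S^T\lambda$. The next lemma is a form of the classical rule that an auxiliary linear program selects the solutions that persist in a given direction; compare [14], [8]. It does not need (2).

*Lemma 3:* Let $C_J$ be a cell, $\bar\theta\in C_J$, $\theta\in\Gamma_J$ and $d:=\bar\theta-\theta$. Then $Z(\theta)\cap P_J$ is the set of minimizers of $d^Th$ over $Z(\theta)$.

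*Proof:* Fix $p_0\in Z(\theta)\cap P_J$, and fix $\bar p\in Z(\bar\theta)$ with support $J$. Given $p\in Z(\theta)$, put $\xi:=x-x_0$ and $\mu:=\lambda-\lambda_0$. By (3a) and (4),

$$\mu^T(\bar w-w_0)=\mu^TSd,\qquad (w-w_0)^T(\bar\lambda-\lambda_0)=-\xi^TA^T(\bar\lambda-\lambda_0)=\xi^TFd.$$

Add these equations and expand their left-hand sides. Every product involving $\lambda_0$ or $w_0$ vanishes, by (4) or because $p_0,\bar p\in P_J$. Hence

$$d^T\big(h(p)-h(p_0)\big)=\lambda^T\bar w+w^T\bar\lambda\ge0.\tag{5}$$

Equality holds if $p\in P_J$. Conversely, if equality holds, then $(p+\bar p)/2$ is a KKT point. Its parameter lies in $\operatorname{relint}(\Gamma_J)=C_J$, so its support is contained in $J$. Thus $p\in P_J$. ■

The following lemma is the only place where (2) enters.

*Lemma 4:* Assume (2). Let $W$ and $W'$ be walls with $\operatorname{aff}(W)\ne\operatorname{aff}(W')$ and $W\cap\operatorname{cl}(W')\ne\emptyset$. Then $h$ is constant on $Z(\theta')$ for every $\theta'\in W'$.

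*Proof:* Let $(B,N)$ and $J'=(B',N')$ be the patterns of $W$ and $W'$, and let $\theta\in W\cap\Gamma_{J'}$. Take two points of $Z(\theta')$. Let $\xi$ be the difference of their minimizers and $\mu$ the difference of their multipliers. Then $H\xi=0$ and $A^T\mu=0$. Moreover, $\mu$ vanishes outside $B'$ and $A\xi$ vanishes outside $N'$. We show that $F^T\xi=0$ and $S^T\mu=0$.

Suppose first that $\operatorname{range}(F)\subseteq\operatorname{range}(H)$. Then $F^T\xi=0$. For the same reason, $F^Tx$ is constant on $Z(\theta)$, so on that set $h$ depends only on $\lambda$. Apply Lemma 3 to the cell $W'$ and the point $\theta$. Since minimizers and multipliers can be combined freely, every minimizer of (1) at $\theta$ occurs in a point of $P_{J'}$. Hence $N\subseteq N'$.

Consequently, at any KKT point with parameter $\eta\in W\cup W'$, the slack $w$ vanishes on $B'$, and

$$0=\mu^Tw=\mu^T(b+S\eta).$$

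An affine function that vanishes on two distinct hyperplanes is identically zero. Thus $S^T\mu=0$.

Suppose instead that $\operatorname{range}(S)\subseteq\operatorname{range}(A)$. Then $S^T\mu=0$, and on $Z(\theta)$ the function $h$ depends only on $x$. By Lemma 3, every multiplier at $\theta$ occurs in a point of $P_{J'}$, so $B\subseteq B'$. At any KKT point with parameter $\eta\in W\cup W'$ we therefore have $\lambda^TA\xi=0$. Multiplying the first equation of (3a) by $\xi^T$ gives $\xi^T(c+F\eta)=0$. As before, $F^T\xi=0$. ■

### B. Regions on one side of a wall

The facet-to-facet property may fail across a wall. It cannot fail across another wall that ends on it.

*Proposition 1:* Assume (2). Let $R_1$ and $R_2$ be adjacent regions that contain a common point $\theta$ of a wall $W$. If $\operatorname{aff}(R_1\cap R_2)\ne\operatorname{aff}(W)$, then they meet facet-to-facet.

*Proof:* Let $f_1$ and $f_2$ be the facets with $R_1\cap R_2=f_1\cap f_2$, and write $W':=W(f_1)=W(f_2)=C_{J'}$. Since $\theta\in f_1\subseteq\operatorname{cl}(W')$, Lemma 4 applies.

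Choose $\theta'\in\operatorname{relint}(f_1)\cap\operatorname{relint}(f_2)$. As $h$ is constant on $Z(\theta')$, Lemma 3 gives $Z(\theta')\subseteq P_{J(R_k)}$ for $k=1,2$. Hence $J'\subseteq J(R_k)$ and $\Gamma_{J'}\subseteq\Gamma_{J(R_k)}$. Therefore

$$f_1\cup f_2\subseteq\Gamma_{J'}\cap\Theta\subseteq R_1\cap R_2=f_1\cap f_2,$$

so $f_1=f_2=R_1\cap R_2$. ■

*Proposition 2:* Assume (2), and let $W$ be a wall. Any two members of $\mathcal{S}^+(W)$ are joined by a chain of regions in which consecutive members meet facet-to-facet. The same holds for $\mathcal{S}^-(W)$.

*Proof:* Call two regions equivalent if such a chain joins them. Let $\theta\in W\cap\Omega$. Choose an open ball $D\subseteq\Omega$, centered at $\theta$, that meets only regions containing $\theta$. Let $D^+$ be its open half on the positive side of $\operatorname{aff}(W)$.

The regions that meet $D^+$ are exactly the members of $\mathcal{S}^+(W)$ that contain $\theta$, and they cover $D^+$. By Lemma 2, they are joined by chains of adjacent regions whose intersections meet $D^+$. Such an intersection contains $\theta$ and is not contained in $\operatorname{aff}(W)$. By Proposition 1, all these regions belong to one equivalence class $\kappa(\theta)$.

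If $\theta'\in D\cap W$, then every region containing $\theta'$ also contains $\theta$, so $\kappa(\theta')=\kappa(\theta)$. Thus $\kappa$ is locally constant on the convex set $W\cap\Omega$, and hence constant. ■

### C. Correctness

*Theorem 1 (Correctness of the algorithm):* Assume (2), which holds in particular if $H$ is positive definite. Let $\mathcal{R}$ be a non-empty set of regions. Suppose that, for every $R\in\mathcal{R}$ and every inner facet $f$ of $R$, some other member of $\mathcal{R}$ meets $\operatorname{relint}(f)$. Then $\mathcal{R}$ contains every region.

Consequently, Algorithm 1 terminates with $\bigcup_{R\in\mathcal{R}}R=\Theta$, whatever choices are made in steps 1, 3 and 5.

*Proof:* Suppose that $R\in\mathcal{R}$ and $R'$ meet facet-to-facet in $f$. Then $\operatorname{relint}(f)\subseteq\operatorname{int}(R\cup R')$, so no third region meets $\operatorname{relint}(f)$. Hence $R'\in\mathcal{R}$. By Proposition 2, each family $\mathcal{S}^\pm(W)$ is therefore either contained in $\mathcal{R}$ or disjoint from it.

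Now let $R''$ be any region adjacent to $R\in\mathcal{R}$, along a facet $f$ of $R$. Put $W:=W(f)$, and label the sides so that $R\in\mathcal{S}^-(W)$ and $R''\in\mathcal{S}^+(W)$. By hypothesis, some $R'\in\mathcal{R}\setminus\{R\}$ contains a point of $\operatorname{relint}(f)\subseteq W\cap\Omega$. The region $R$ contains a half-ball around that point on the negative side. Since $R$ and $R'$ have disjoint interiors, $R'\in\mathcal{S}^+(W)$. It follows that $\mathcal{S}^+(W)\subseteq\mathcal{R}$, and so $R''\in\mathcal{R}$.

Thus $\mathcal{R}$ is closed under adjacency. By Lemma 2 with $D=\Omega$, it contains every region. Finally, Algorithm 1 treats each region at most once, and its output satisfies the hypothesis. ■

Theorem 1 also provides a certificate. Under (2), a non-empty list of regions computed by any method is complete exactly when an arbitrarily chosen relative interior point of each inner facet belongs to a second region of the list.

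## IV. Convex problems without the range condition

The kind of failure sketched in [1, Fig. 1] does occur when (2) is dropped, even if the minimizer is unique inside every region.

*Example 1:* Let $r:=(\theta_1,\theta_2,1-\theta_1-\theta_2)$ and $\Theta:=\{\theta\in\mathbb{R}^2\mid r_i\ge-2,\ i=1,2,3\}$. With indices taken modulo 3, consider

$$\min_{x\in\mathbb{R}^3}\left\{r^Tx\;\middle|\;x_i\ge0,\ \ u_i:=r_i+x_{i+1}-x_{i+2}\ge0,\ \ i=1,2,3\right\}.$$

Since $r^Tx=u^Tx\ge0$, every feasible point of zero cost is optimal. Define

$$R_0:=\{\theta\in\Theta\mid r\ge0\},\qquad R_i:=\{\theta\in\Theta\mid r_i\le0\le r_{i+1}\},\quad i=1,2,3.$$

These four sets cover $\Theta$. On $R_0$, the point $x=0$ is optimal, with $u=r$. On $R_1$, the point $x=(r_2,-r_1,0)$ is optimal, with $u=(0,0,1)$. The solutions on $R_2$ and $R_3$ follow by cyclic symmetry.

Any two minimizers satisfy $x^Tu'+x'^Tu=0$, which shows that the minimizer is unique in the interior of each of the four sets. The four active sets are distinct, so $R_0,\dots,R_3$ are the regions.

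The region $R_1$ has two inner facets, with midpoints $r=(0,\frac32,-\frac12)$ and $r=(-1,0,2)$. A small step across the first midpoint enters $R_3$, and one across the second enters $R_2$. By symmetry, Algorithm 1 with midpoint steps, started at $R_1$, returns $\{R_1,R_2,R_3\}$. The triangle $R_0$ is never found.

In the general case it is enough to step sideways along the walls as well.

*Definition 4 (Lateral neighbors):* Two regions are lateral neighbors if they have inner facets $f$ and $f'$ in a common hyperplane, they lie on the same side of that hyperplane, and $f\cap f'$ is an inner ridge of both.

*Theorem 2 (Correctness without the range condition):* Let $\mathcal{R}$ be a non-empty set of regions of (1). Suppose that, for every $R\in\mathcal{R}$, the set $\mathcal{R}$ contains one region adjacent to $R$ along each inner facet, as well as all lateral neighbors of $R$. Then $\mathcal{R}$ contains every region.

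*Proof:* Fix a wall $W$ with normal $\nu$ pointing to its positive side. Let $\mathcal{T}^\pm(W)$ consist of the members of $\mathcal{S}^\pm(W)$ that have an inner facet $f$ with $W(f)=W$. For $\mathcal{T}^+(W)$, these facets have disjoint relative interiors. They cover $W\cap\Omega$, since their union is closed and the other members of $\mathcal{S}^+(W)$ meet $W\cap\Omega$ in sets of dimension at most $s-2$.

By Lemma 2, these facets are joined by chains in which consecutive members $f_1\subseteq R_1$ and $f_2\subseteq R_2$ have an $(s-2)$-dimensional intersection that meets $W\cap\Omega$. We claim that $R_1$ and $R_2$ are lateral neighbors.

Choose $\theta\in\operatorname{relint}(f_1\cap f_2)\cap W\cap\Omega$, and let $g_k$ be the facet of $f_k$ that contains $f_1\cap f_2$. Then $\theta\in\operatorname{relint}(g_k)$ for $k=1,2$.

Lemma 3, applied to the cell $W$, shows that $d^Th$ is constant on $Z(\theta)$ whenever $\nu^Td=0$. Hence, for every $d$ with $\nu^Td>0$, the functions $d^Th$ and $\nu^Th$ have the same minimizers over $Z(\theta)$. Applying Lemma 3 to the cells of $R_1$ and $R_2$ now gives

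$$Z(\theta)\cap P_{J(R_1)}=Z(\theta)\cap P_{J(R_2)}.\tag{6}$$

Write $g_k=G_k\cap\Theta$, with $G_k$ a face of $\Gamma_{J(R_k)}$. Let $P_{I_k}$ be the preimage of $G_k$ in $P_{J(R_k)}$, where $I_k$ is its largest support. The set (6) is contained in $P_{I_k}$. It includes a point of support $I_k$, because $\theta\in\operatorname{relint}(G_k)$. So $I_1$ and $I_2$ both equal the largest support in (6). Therefore $G_1=G_2$ and $g_1=g_2=f_1\cap f_2$, which proves the claim.

The negative side is treated in the same way. Each family $\mathcal{T}^\pm(W)$ is thus either contained in $\mathcal{R}$ or disjoint from it. All regions adjacent to $R$ along a facet $f$ belong to one such family, and one of them is in $\mathcal{R}$. Hence $\mathcal{R}$ is closed under adjacency, and Lemma 2 completes the proof. ■

## V. Computational complexity

Suppose that the data of (1) and the inequalities defining $\Theta$ are rational, with total bit length $L$. Let $K$ be the number of regions. Let $\delta$ be the largest dimension of the set of pairs $(\lambda,w)$ occurring in $Z(\theta)$, as $\theta$ ranges over the interiors of the regions.

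If $H$ is positive definite and the active constraints have linearly independent gradients inside every region, then $\delta=0$. This allows arbitrary degeneracy on the boundaries of the regions, and it includes the counterexample of [1].

We use that linear programs and convex quadratic programs can be solved exactly in polynomial time [17], [18]. The steps are made by the usual device of lexicographic perturbation, as in Procedure 1.

---

**Procedure 1** Locating a region.

**Input:** A point $\theta_0\in\Omega$ and a basis $d_1,\dots,d_s$ of $\mathbb{R}^s$.
**Output:** The pattern of the region whose interior contains $\theta(\varepsilon):=\theta_0+\sum_{k=1}^s\varepsilon^kd_k$ for all small $\varepsilon>0$.

1. Solve (1) at $\theta(\varepsilon_0)$, with $\varepsilon_0$ as in the proof of Theorem 3.
2. Return $\sigma(\theta(\varepsilon_0))$.

---

*Theorem 3 (Complexity):* The regions of (1), with irredundant inequality descriptions, can be listed without repetition and with delay $L^{O(\delta+1)}$. The total time is $K\cdot L^{O(\delta+1)}$. If (2) holds and $\delta=0$, at most $qK+1$ quadratic programs are solved.

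*Proof:* *Describing a region.* Let $J$ be the pattern of a region, and put $y:=(\lambda,w)$. Impose (3a), and set the coordinates of $y$ outside $J$ to zero. Gaussian elimination expresses the solutions as $y=y^0+Y\theta+Ez$, where $\theta$ and $z$ are free and $E$ has full column rank. Since a KKT point of support $J$ exists, $E$ has at most $\delta$ columns. By Farkas' lemma,

$$\Gamma_J=\left\{\theta\;\middle|\;\eta^T(y^0+Y\theta)\ge0\text{ for all extreme rays }\eta\text{ of }\{\eta\ge0\mid E^T\eta=0\}\right\}.\tag{7}$$

An extreme ray has at most $\delta+1$ non-zero entries and is determined by their positions. Hence (7) has at most $(2q+1)^{\delta+1}$ inequalities. By the standard determinant bounds [18], each has bit length polynomial in $L$, independently of $\delta$. Linear programming then gives an irredundant description of the region, its inner facets and ridges, and relative interior points of these with polynomial bit length. This takes time $L^{O(\delta+1)}$.

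*Locating a region.* Let the input of Procedure 1 have bit length polynomial in $L$. Substitute $\theta(\varepsilon)$ into any non-constant inequality that describes $\Theta$, or that occurs in (7) for any region. The result is a non-zero polynomial in $\varepsilon$ whose coefficients have polynomial bit length. By Cauchy's root bound, there is an a priori $\varepsilon_0=2^{-\operatorname{poly}(L)}$ such that none of these polynomials has a root in $(0,\varepsilon_0]$. So $\theta(\varepsilon)$ stays in the interior of one region on this interval.

Given one KKT point $p'$ at $\theta(\varepsilon_0)$, the set $Z(\theta(\varepsilon_0))$ is described by (3a), $y\ge0$ and the linear equations (4). Its largest support is found from $2q$ linear programs. The first region is located from any point of $\Omega$ and the coordinate basis.

*Crossing a facet.* Let $f$ be an inner facet of $U$ with outward normal $\nu$. Take $\theta_0\in\operatorname{relint}(f)$, a basis $d_1,\dots,d_{s-1}$ of $\nu^\perp$, and $d_s=\nu$. The located region $R'$ differs from $U$. For small $\varepsilon$, the point $\theta(\varepsilon)-\varepsilon^s\nu$ lies in $\operatorname{relint}(f)$. It strictly satisfies every inequality of $R'$ that is not tight on all of $\operatorname{aff}(f)$, because the leading term of the corresponding polynomial is unchanged. Thus $R'$ is adjacent to $U$ along $f$.

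*Crossing a ridge.* Let $g$ be a facet of $f$ that meets $\Omega$. Take $\theta_0\in\operatorname{relint}(g)$ and a basis $d_1,\dots,d_{s-2}$ of the directions of $g$. Let $d_{s-1}\in\nu^\perp$ point out of $f$ across $g$, and let $d_s=-\nu$.

Suppose that $U$ has a lateral neighbor with a facet $f'\subseteq\operatorname{aff}(f)$ such that $f\cap f'=g$. Near $\theta_0$, this neighbor is described by two inequalities, $\nu^T(\theta-\theta_0)\le0$ and $a^T(\theta-\theta_0)\le0$. Here $a^Td_k=0$ for $k\le s-2$, and $a^Td_{s-1}<0$. Both inequalities hold strictly at $\theta(\varepsilon)$ for small $\varepsilon$, so Procedure 1 returns this neighbor.

*The search.* Run Algorithm 1 with these facet steps, and also add the region returned by each ridge step. Store the patterns found in a trie, and output each region when it is removed from $\mathcal{U}$. Treating one region takes time $L^{O(\delta+1)}$, and by Theorem 2 all regions are found.

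If (2) holds, Theorem 1 allows the ridge steps to be omitted. If also $\delta=0$, then (7) has at most $q$ non-trivial inequalities, so each region has at most $q$ inner facets. ■

The dependence on $\delta$ cannot be removed. The reduction below rests on the hardness of polytope containment, which goes back to Freund and Orlin [19].

*Proposition 3 (Lower bound):* Consider (1) with $H=I$, $c=0$ and $F=0$. Unless P = NP, no algorithm lists the regions in time polynomial in $L+K$. Under the exponential time hypothesis, none does so in time $\varphi(\delta)(L+K)^{\psi(\delta)}$ with computable non-decreasing $\varphi$ and $\psi$ such that $\psi(\delta)=o(\delta)$.

*Proof:* Take a graph whose vertex set $V$ is divided into non-empty classes $V_1,\dots,V_k$. Deciding whether it has a clique with one vertex in each class is NP-complete. Under the exponential time hypothesis, this cannot be decided in time $\varphi(k)|V|^{o(k)}$ for any computable $\varphi$ [20, Chapters 13–14].

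Let $\Theta$ consist of the $\theta\in[0,1]^V$ with $\theta_u+\theta_v\le1$ for all non-adjacent $u,v$ in different classes. Let $A$ have the rows $e_0$, $-e_v$ for $v\in V$, and $e_0+\sum_{v\in V_j}e_v$ for $j=1,\dots,k$, where $e_0$ and the $e_v$ are the unit vectors of $\mathbb{R}^{1+|V|}$. Put $a(\theta):=(k-\frac12,\theta)$, and consider

$$\min_x\left\{\tfrac12x^Tx\;\middle|\;Ax\le-Aa(\theta)\right\}.$$

This problem is always feasible. The matrix $A$ has full column rank and $k$ more rows than columns, so $\delta\le k$.

All constraints are active exactly when $-a(\theta)$ is optimal, that is, when $a(\theta)=A^T\lambda$ for some $\lambda\ge0$. For $\theta\in\Theta$, this is equivalent to

$$\sum_{j=1}^k\max_{v\in V_j}\theta_v\le k-\tfrac12.\tag{8}$$

Inequality (8) holds on $[0,\frac12]^V\subseteq\Theta$, so it defines a region. If the clique exists, its indicator vector lies in $\Theta$ and violates (8). Otherwise, every choice of one vertex per class contains a non-adjacent pair, and the left-hand side of (8) is at most $k-1$ throughout $\Theta$.

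Thus $K=1$ exactly when there is no such clique. Running a listing algorithm for the time allowed when $K=1$ and $\delta=k$ decides the clique problem. ■

## VI. Conclusion

For strictly convex pQPs, and for convex pQPs that satisfy (2), a violation of the facet-to-facet property never causes an exact exploration to miss a region: one neighbor per facet suffices. For other convex pQPs a region can be missed, and one further step per ridge prevents this. For rational data and bounded $\delta$, the regions can be listed with polynomial delay. These results concern exact arithmetic and the regions of Definition 1. They do not address rounding errors or fixed step lengths that jump over thin regions.
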